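\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newenvironment{proofof}[1]{\medskip\noindent{\bf Proof of #1:}}{\hfill$\square$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\op}[1]{\left\| #1 \right\|_{\mathrm{op}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Att}{\mathbf{Att}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\sr}{srank}
\DeclareMathOperator{\poly}{poly}

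\title{Adaptive HyperAttention: Spectral Approximation\\ from a Near-Optimal Number of Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an adaptive sampling algorithm that approximates attention in operator norm on every input. HyperAttention obtains this guarantee in near-linear time when two parameters are small: $\alpha$, which is $n$ times the largest squared column norm of the softmax matrix, and a ratio $\kappa$ of unnormalized row sums. It evaluates about $n\kappa^7\alpha^2/\eps^6$ attention entries to estimate the normalization. We eliminate $\kappa$ and replace $\alpha$ by a parameter $\Phi\le\alpha$, the sum of the squared column norms with each term capped at one. Our algorithm evaluates $\tO(n(\Phi+d)/\eps^2)$ entries, spends $\tO(d)$ time per entry, and does not need to know $\Phi$. It allows causal masking, and an attention sink, which raises $\alpha$ to order $n^2$, contributes at most one to $\Phi$. Large entries whose positions are supplied in a mask do not count towards $\Phi$ at all. For algorithms that access the attention matrix entry by entry, we prove unconditionally that the bound is optimal up to logarithmic factors, jointly in $n$, $d$, $\Phi$ and $\eps$. In the same model, $\Phi$ cannot be replaced by the stable rank.
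\end{abstract}

\section{Introduction}
An attention layer of a transformer \cite{vaswani} compares each of $n$ queries with each of $n$ keys, and on long contexts these $n^2$ comparisons dominate its cost. It is therefore natural to ask how many of them an accurate approximation needs.

Most provable answers restrict the geometry of the input. When queries and keys have small norms, one can use polynomial approximation \cite{alman}, thinning \cite{thinning}, or Nystr\"om coresets \cite{wildcat}; in that regime these methods depend on the accuracy more favorably than sampling does. Other algorithms assume a bounded range of query--key similarities \cite{chen}, constant dimension \cite{gupta}, or a Gaussian kernel matrix of linear total mass \cite{indyk}. Sparse attention methods combine retrieved heavy keys with a sample of the rest, and their guarantees for a single query depend on a variance estimate or on the quality of a proxy distribution \cite{vattention,ssa}. The hardness results of \cite{alman,haverbeck} assume the Strong Exponential Time Hypothesis, refutations of which have since been announced (see \cite{chukhin}).

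Two works are closest to ours. KDEformer \cite{kde} introduced the operator norm guarantee that we study. It showed that the number of keys to sample is governed by the stable rank of the softmax matrix, once the row sums and column norms are known. It estimates those by kernel density estimation, in time $\eps^{-2}dn^{1.173+o(1)}$ for inputs of small diameter. HyperAttention, due to Han, Jayaram, Karbasi, Mirrokni, Woodruff and Zandieh \cite{hyper}, reaches near-linear time with no bound on the diameter. In exchange, every column of the softmax matrix must be light and all unnormalized row sums outside a given mask must be comparable. The first condition fails whenever some key is an \emph{attention sink} \cite{sinks}, that is, receives a constant share of every row. Indeed, the language model measurements in \cite[Section 4.3]{hyper} leave out the first $32$ columns. It also fails for every causal softmax matrix. We remove both conditions and determine how many entries are needed.

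\subsection{Problem Statement}
Let $Q,K,V\in\R^{n\times d}$ with $n\ge2$ and $1\le d\le n$. The attention matrix is $A=\exp(QK^\top)$, with the exponential taken entrywise. We allow, more generally, \emph{any nonnegative matrix $A\in\R^{n\times n}$ with positive diagonal} whose entries can be evaluated in $O(d)$ time each. One evaluation is called a \emph{read}. Let $D$ be the diagonal matrix of the row sums $D_i=\sum_jA_{ij}$. The softmax matrix is $P=D^{-1}A$, and the output to be approximated is $\Att=PV$.

The input may also list the nonzero positions of a mask $M\in\{0,1\}^{n\times n}$, marking entries to be handled exactly. The choice $M=0$ is allowed. Write $\bar A=A-M\odot A$ for the remaining entries. We seek a positive diagonal matrix $\tD$ and a sampling matrix $S\in\R^{m\times n}$, whose rows are scaled standard basis vectors, such that
\begin{equation}\label{eq:goal}
\op{\Att-\widehat{\Att}}\le\eps\op{P}\op{V},
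\qquad\text{where}\quad
\widehat{\Att}=\tD^{-1}\left((M\odot A)V+\bar AS^\top SV\right).
\end{equation}
For $M=0$ this is the requirement of \cite{kde,hyper}, with the same form of output.

\subsection{Our Contributions}
The analysis of HyperAttention uses the parameters
\[
\alpha=n\max_j\norm{Pe_j}_2^2,\qquad
\kappa=\frac{\max_i\sum_j\bar A_{ij}}{\min_i\sum_j\bar A_{ij}}.
\]
Its main theorem \cite[Theorem 1]{hyper} assumes $\alpha,\kappa,1/\eps\le n^{o(1)}$. By Lemmas 1 and 2 there, the number of reads used to compute the approximation is of order
\begin{equation}\label{eq:old}
\nnz(M)+n\left(\frac{\kappa^7\alpha^2\log n}{\eps^6}+\frac{d\cdot\sr(\tD^{-1}A)}{\eps^2}\right),
\end{equation}
where $\sr(X)=\norm X_F^2/\op X^2$. We know of no later improvement of this theorem, and the recent comparison in \cite{wildcat} still uses its $\eps^{-6}$ bound. We replace both parameters by the \emph{capped column mass}
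\[
\Phi=\sum_{j=1}^n\min\left\{1,\norm{D^{-1}\bar Ae_j}_2^2\right\}.
\]
Enlarging the mask can only decrease $\Phi$, and for $M=0$ we have
\begin{equation}\label{eq:chain}
\sr(P)\le\Phi\le\norm P_F^2\le\alpha .
\end{equation}
The gaps can be large. If one key takes half of every row and the other keys share the rest equally, then $\alpha=n^2/4$ and $\norm P_F^2\ge n/4$, while $\Phi\le2$.

Our main result, Theorem~\ref{thm:main}, achieves \eqref{eq:goal} on every input with
\begin{equation}\label{eq:new}
\nnz(M)+\tO\left(\frac{n(\Phi+d)}{\eps^2}\right)
\end{equation}
reads, and its running time is $\tO(d)$ times this number. Compared with \eqref{eq:old}, the factor $\kappa^7$ disappears, $\alpha^2$ becomes $\Phi$, the factor $\eps^{-6}$ becomes $\eps^{-2}$, and $d$ enters additively. The failure probability is inverse polynomial instead of constant. The algorithm is not told $\Phi$, so a difficult input increases its cost but does not affect its accuracy.

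Theorem~\ref{thm:lower} shows that \eqref{eq:new} is optimal for $M=0$, up to logarithmic factors and the trivial bound $n^2$, among algorithms that access $A$ only by reads. It also shows that constant stable rank can require $\Omega(n^2)$ reads. Thus $\Phi$ is the smallest quantity in \eqref{eq:chain} for which such a theorem holds.

The main difficulty is normalization. Without a bound on $\kappa$, a row can hide almost all its mass in a few entries, and a sample then underestimates $D_i$ by an arbitrary factor. We therefore give up the intermediate goal of \cite{hyper}, which is to make $(\tD^{-1}-D^{-1})A$ small. We form the unnormalized output $N$ first and only make $(\tD^{-1}-D^{-1})N$ small. We also keep every estimate \emph{below} the true row sum. A row whose error matters then looks large, which tells us where to spend more reads.

\section{Preliminaries}
Put $\sigma=\op P$ and $R=D^{-1}\bar A$. Let $r_j$ be the $j$-th column of $R$, let $w_j=\norm{r_j}_2$, and let $v_j\in\R^d$ be the $j$-th row of $V$. Since $P\one=\one$ and $0\le R\le P$ entrywise, we have $\sigma\ge1$ and $w_j\le\op R\le\sigma$. Consequently
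\begin{equation}\label{eq:cap}
w_j^2\le\sigma^2\min\{1,w_j^2\}.
\end{equation}
Summing over $j$ gives the first inequality in \eqref{eq:chain}; the other two are immediate.

We count operations on real numbers, charging $O(k^3)$ for a symmetric $k\times k$ eigendecomposition. The notation $\tO$ hides powers of $\log n$. The masked entries are read once at the start, and their row sums are stored. The lemmas below do not count this cost, and their accuracy parameters are assumed to be at least $1/\poly(n)$.

Let $\Lambda=\lceil c\ln n\rceil$ for a large constant $c$. We write \emph{w.h.p.} for a failure probability of at most $n^{-c'}$, where $c'$ can be made any constant by increasing $c$. Every randomized step uses fresh randomness and is analyzed conditionally on a history in which no step has failed. Such histories contain $\tO(1)$ steps, so a union bound over the first failure applies. Bounds on cost hold on the same event as correctness.

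\begin{fact}[Feige \cite{feige}]\label{f:feige}
If $X_1,\dots,X_m$ are independent and nonnegative with mean $1$, then $\Pr[\sum_tX_t<m+1]\ge1/13$.
\end{fact}

\begin{fact}[Matrix Bernstein, Theorem 1.6 of \cite{tropp}]\label{f:bern}
Let $Z_t$ be finitely many independent $k_1\times k_2$ random matrices with mean zero and $\op{Z_t}\le\rho$. If $\sum_t\E Z_tZ_t^\top$ and $\sum_t\E Z_t^\top Z_t$ both have norm at most $\nu$, then for all $s>0$,
\[
\Pr\Big[\Big\|\sum_tZ_t\Big\|_{\mathrm{op}}\ge s\Big]\le(k_1+k_2)\exp\left(-\frac{s^2/2}{\nu+\rho s/3}\right).
\]
\end{fact}

We often use the following consequence. Let $X_t$ be independent positive semidefinite matrices of order at most $n$ with $\op{X_t}\le\theta/\Lambda$, and let $G=\sum_t\E X_t$. Then w.h.p.
\begin{equation}\label{eq:psd}
\tfrac12(G-\theta I)\preceq\sum_tX_t\preceq\tfrac12(3G+\theta I).
\end{equation}
To see this, apply Fact~\ref{f:bern} to $Z_t=(G+\theta I)^{-1/2}(X_t-\E X_t)(G+\theta I)^{-1/2}$ with $\rho=\nu=1/\Lambda$ and $s=1/2$.

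Both halves of the algorithm reduce errors that they cannot see in full. The next definition describes what they have in common.

\begin{definition}[Correctable vector]\label{def:corr}
A hidden vector $\delta\in[0,1]^n$ is \emph{$\Psi$-correctable} if two operations are available, each of which succeeds w.h.p.
\begin{itemize}
\item $\textsc{Improve}(\mu,B)$ takes a distribution $\mu$ on $[n]$ and an integer $B\ge1$. It changes $\delta$, increasing no coordinate, so that afterwards $\sum_i\mu_i\delta_i\le\Psi/B$.
\item $\textsc{Probe}(J)$ returns $\hat\delta_i\in[\delta_i,4\delta_i]$ for all $i\in J$ and leaves $\delta$ unchanged.
\end{itemize}
The value of $\Psi$ need not be known.
\end{definition}

\section{Algorithm}
We start with the normalization, because the sampling step uses it as a subroutine. All proofs are in Appendix~\ref{app}.

\paragraph{Estimating $D$ on average.}
We maintain a diagonal matrix $L$ with $0<L_i\le D_i$, and measure the error of row $i$ by $(1-L_i/D_i)^2$. Algorithm~\ref{alg:refine} reduces the average of these errors under any given distribution $\mu$.

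It treats two kinds of columns without knowing which is which. Columns with $w_j\le1$ are handled by uniform sampling, with more samples for rows of larger weight. There are at most $\Phi$ other columns. Those that matter under $\mu$ are found by reading a few rows in full and drawing a key from each. The analysis of this step is a missing mass calculation \cite{good}, and learning a small important set from a random sample is in the spirit of Clarkson \cite{clarkson}.

\begin{algorithm}[ht]
\caption{$\textsc{Refine}(\mu,B)$, raising the lower bounds $L$}\label{alg:refine}
\begin{algorithmic}[1]
\FOR{$\Lambda$ independent repetitions}
\STATE Draw $i_1,\dots,i_B\sim\mu$, read these rows, and draw $j_t$ from the distribution $P_{i_t,:}$ for each $t$
\STATE Read the columns in $C=\{j_1,\dots,j_B\}$
\FOR{$i\in[n]$}
\STATE $a_i\gets$ the sum of $A_{ij}$ over all $j$ with $j\in C$ or $M_{ij}=1$
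\STATE $m_i\gets\lceil B(1+n\mu_i)\rceil$
\STATE For each $u\in[\Lambda]$, draw fresh uniform $\ell_1,\dots,\ell_{m_i}\in[n]$ and set $Z_{iu}\gets\frac n{m_i+1}\sum_{t:\ell_t\notin C}\bar A_{i\ell_t}$
\STATE $L_i\gets\max\{L_i,\ a_i+\min_uZ_{iu}\}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[One-sided row sums]\label{lem:refine}
Suppose $0<L_i\le D_i$ for all $i$. Algorithm~\ref{alg:refine} makes $O(\Lambda^2nB)$ reads and takes $\tO(dnB)$ time. Afterwards, w.h.p., $L_i\le D_i$ still holds for all $i$, and
\[
\sum_i\mu_i(1-L_i/D_i)^2\le\frac{6\Lambda(\Phi+1)}{B}.
\]
\end{lemma}

The error of a single row can be computed exactly by reading that row. Hence the row errors form a $6\Lambda(\Phi+1)$-correctable vector.

\paragraph{From averages to operator norms.}
An average controls the trace of an error matrix, and bounding the operator norm by the trace would multiply $\Phi$ by $d$. Algorithm~\ref{alg:deflate} avoids this loss. If the average eigenvalue is small, then at least half of the eigenvalues are small. We locate the corresponding subspace by probing, set it aside, and continue in its complement. Errors never increase, so a subspace that has been set aside stays accurate. The probes follow leverage score sampling \cite{ss}. Recursion on half of an eigenbasis appears, for a different purpose, in \cite{ht}.

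\begin{algorithm}[ht]
\caption{$\textsc{Deflate}(H_1,\dots,H_n;\eta)$, for a correctable vector $\delta$}\label{alg:deflate}
\begin{algorithmic}[1]
\STATE {\bf input}: positive semidefinite $H_1,\dots,H_n\in\R^{k\times k}$ and $\eta\in(0,1]$
\STATE $\Gamma\gets\sum_iH_i$, \ $\theta\gets\eta/(33(1+\log_2k))$, \ $B\gets1$
\STATE Choose $W$ whose columns form a basis of the range of $\Gamma$, with $W^\top\Gamma W=I$
\WHILE{$W$ has $p\ge1$ columns}
\STATE Set $\mu_i\gets\tr(W^\top H_iW)/p$ for all $i$, and call $\textsc{Improve}(\mu,B)$
\STATE Draw $i_1,\dots,i_q\sim\mu$ independently, where $q=\lceil\Lambda p/\theta\rceil$, and call $\textsc{Probe}(\{i_1,\dots,i_q\})$
\STATE $\widehat G\gets\frac1q\sum_{t=1}^q\hat\delta_{i_t}W^\top H_{i_t}W/\mu_{i_t}$
\STATE $U\gets$ an orthonormal basis of the span of the eigenvectors of $\widehat G$ with eigenvalue above $16\theta$
\STATE {\bf if} $U$ has at most $p/2$ columns {\bf then} $W\gets WU$ {\bf else} $B\gets2B$
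\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Deflation]\label{lem:deflate}
Let $\delta$ be $\Psi$-correctable with $1\le\Psi\le\poly(n)$, and let $k\le n$. W.h.p., Algorithm~\ref{alg:deflate} stops after $O(\log n)$ rounds, uses $B=\tO(\Psi/\eta)$ and $q=\tO(k/\eta)$ throughout, and ends with
\[
\sum_i\delta_iH_i\preceq\eta\sum_iH_i .
\]
Outside \textsc{Improve} and \textsc{Probe}, it takes $\tO(nk^2+k/\eta)$ time if $H_i=h_ih_i^\top$ for given vectors $h_i$, and $\tO(nk+k/\eta)$ time if all $H_i$ are diagonal.
\end{lemma}

Applied to the row errors, deflation makes the error of $L^{-1}N$ small relative to the previous value of $L^{-1}N$. That value may be far too large, but repetition reduces the excess geometrically.

\begin{lemma}[Normalizing a given matrix]\label{lem:norm}
Suppose we are given $N\in\R^{n\times k}$, an accuracy $\eps\le1$, and a positive diagonal matrix $L_0\preceq D$. Consider either of two cases:
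\[
\text{(a) } k\le d \text{ and } \mathcal X=\R^k;\qquad
\text{(b) } k\le n \text{ and } \mathcal X=\{e_1,\dots,e_k\}.
\]
With $\tO(n(\Phi+k)/\eps^2)$ reads and $\tO(dn(\Phi+k)/\eps^2)$ time, one can w.h.p. compute a positive diagonal matrix $L\preceq D$ such that
\[
\norm{(L^{-1}-D^{-1})Nx}_2\le\eps\norm{D^{-1}Nx}_2+n^{-4}\norm{L_0^{-1}Nx}_2\qquad\text{for all }x\in\mathcal X.
\]
\end{lemma}

\paragraph{Sampling the keys.}
Approximate matrix multiplication \cite{dk}, as used in \cite{kde}, samples key $j$ according to both $\norm{v_j}_2^2$ and $w_j^2$. We cannot afford to estimate all the $w_j$, but case (b) of Lemma~\ref{lem:norm} estimates any small set of them. Define $\phi_j=\min\{1,w_j^2+1/n\}$, so that $\sum_j\phi_j\le\Phi+1$.

\begin{lemma}[Column norms]\label{lem:col}
For any $J\subseteq[n]$, one can w.h.p. compute $\hat\phi_j\in[\phi_j,4\phi_j]$ for all $j\in J$ with $\tO(n(\Phi+|J|))$ reads and $\tO(dn(\Phi+|J|))$ time.
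\end{lemma}

We give each key a score $\tau_j>0$ and define its error as
\begin{equation}\label{eq:colerr}
\delta_j=\min\{1,\phi_j/\tau_j\}.
\end{equation}
This vector is $(\Phi+1)$-correctable. For $\textsc{Improve}(\mu,B)$ we add $B\mu_j$ to each $\tau_j$, after which $\mu_j\delta_j\le\phi_j/B$. For \textsc{Probe} we return $\min\{1,\hat\phi_j/\tau_j\}$, using Lemma~\ref{lem:col}. Deflation may leave some scores far too low, but it ensures that those keys together contribute little to the output. If such a key is sampled, Algorithm~\ref{alg:sample} discards it, since its importance weight would be too large.

\begin{algorithm}[ht]
\caption{$\textsc{SampleKeys}(V,\eps)$, for $\op V=1$}\label{alg:sample}
\begin{algorithmic}[1]
\STATE $\eta\gets(\eps/5)^2$, and $\tau_j\gets1/n$ for all $j$
\STATE Run $\textsc{Deflate}(v_1v_1^\top,\dots,v_nv_n^\top;\eta)$ on the errors \eqref{eq:colerr}
\STATE Put each $j$ into $J$ independently with probability $\pi_j=\min\{1,\Lambda(\tau_j+\norm{v_j}_2^2/\eta)\}$
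\STATE Compute $\hat\phi_j$ for $j\in J$ by Lemma~\ref{lem:col}
\STATE {\bf return} $S$, with a row $e_j^\top/\sqrt{\pi_j}$ for each $j\in J$ that satisfies $\hat\phi_j\le4\tau_j$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Approximating the product]\label{lem:sample}
Let $\op V=1$ and $\eps\le1$. W.h.p., Algorithm~\ref{alg:sample} makes $\tO(n(\Phi+d)/\eps^2)$ reads, takes $\tO(dn(\Phi+d)/\eps^2)$ time, and returns a matrix $S$ with $\tO((\Phi+d)/\eps^2)$ rows such that
\[
\op{RS^\top SV-RV}\le\eps\sigma .
\]
\end{lemma}

\paragraph{Main Theorem.}
Algorithm~\ref{alg:main} samples the keys, forms the unnormalized output, and normalizes it last.

\begin{algorithm}[ht]
\caption{Adaptive HyperAttention}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf input}: read access to $A$, values $V$, mask $M$, and accuracy $\eps$
\STATE If $V=0$, return $\tD=I$ and an empty $S$. If $\eps<n^{-1/2}$, compute exactly with $\tD=D$, $S=I$
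\STATE $S\gets\textsc{SampleKeys}(V/\op V,\ \eps/3)$
\STATE $N\gets(M\odot A)V+\bar AS^\top SV$
\STATE $(L_0)_i\gets\max\{A_{ij}:\ j=i,\text{ or }M_{ij}=1,\text{ or }j\text{ is selected by }S\}$ for all $i$
\STATE $\tD\gets$ the output of Lemma~\ref{lem:norm}(a) for $N$ and $L_0$, with accuracy $\eps/8$
\STATE {\bf return} $\tD$, $S$ and $\widehat{\Att}=\tD^{-1}N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Adaptive HyperAttention guarantee]\label{thm:main}
Let $A\in\R^{n\times n}$ be nonnegative with positive diagonal, for example $A=\exp(QK^\top)$ for arbitrary $Q,K\in\R^{n\times d}$. Let $V\in\R^{n\times d}$, $M\in\{0,1\}^{n\times n}$ and $\eps\in(0,1]$ be arbitrary. With probability at least $1-1/\poly(n)$, the output of Algorithm~\ref{alg:main} satisfies \eqref{eq:goal}, the matrix $S$ has $\tO((\Phi+d)/\eps^2)$ rows, and the algorithm uses
\[
\nnz(M)+\tO\left(\frac{n(\Phi+d)}{\eps^2}\right)\text{ reads}
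\qquad\text{and}\qquad
\tO\left(d\cdot\nnz(M)+\frac{dn(\Phi+d)}{\eps^2}\right)\text{ time}.
\]
\end{theorem}

The mask can come from any source, such as a sliding window or the hashing and sketching procedures of \cite{hyper}. In the regime of \cite[Theorem 1]{hyper} no mask is needed, as \eqref{eq:chain} immediately gives the following.

\begin{corollary}[No condition number]\label{cor:hyper}
Suppose $1/\eps\le n^{o(1)}$ and $\norm P_F^2\le n^{o(1)}$; the latter holds whenever $\alpha\le n^{o(1)}$. With $M=0$, and whatever the row sums of $A$ are, Algorithm~\ref{alg:main} w.h.p. achieves \eqref{eq:goal} with $m=dn^{o(1)}$ sampled keys and $dn^{1+o(1)}$ reads. For $d=n^{o(1)}$ it runs in time $n^{1+o(1)}$.
\end{corollary}

For polynomially large $d$ the two running times measure different things. The time $dn^{1+o(1)}$ stated in \cite{hyper} covers the construction of $\tD$ and $S$, after which evaluating the product takes $nm=\Omega(nd)$ more reads. Our bounds include that product, and we do not construct $\tD$ without it.

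\subsection{Causal Masking}
In causal attention, $A_{ij}=\exp((QK^\top)_{ij})$ for $j\le i$ and $A_{ij}=0$ otherwise. The first row of $P$ is then $e_1^\top$, so $\alpha\ge n$. HyperAttention treats this case by a separate recursion over off-diagonal blocks. Theorem~\ref{thm:main} applies directly, because $A$ is nonnegative with positive diagonal.

The next corollary gives a concrete class of inputs with small $\Phi$. The \emph{logits} of row $i$ are the numbers $(QK^\top)_{ij}$ with $A_{ij}>0$.

\begin{corollary}[Sinks and outliers]\label{cor:sinks}
Suppose that, outside the mask and outside some $s$ rows and $s$ columns, no logit exceeds the median logit of its row by more than $\rho$. Then $\Phi\le2s+2e^\rho$ for full attention, and $\Phi\le2s+2e^\rho(1+\ln n)$ for causal attention. In both cases Algorithm~\ref{alg:main} w.h.p. achieves \eqref{eq:goal} in time
\[
\tO\left(d\cdot\nnz(M)+dn(s+e^\rho+d)/\eps^2\right),
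\]
without knowing $s$, $\rho$, or the exceptional rows and columns.
\end{corollary}

\section{Lower Bounds}
Take $M=0$, and consider randomized algorithms that know $V$ and access $A$ only through adaptively chosen reads. They may output any matrix $\widehat{\Att}$. Such an algorithm \emph{solves a class of inputs with $q$ reads} if, on each input in the class, with probability at least $2/3$ it makes at most $q$ reads and has error at most $\eps\op P\op V$.

\begin{theorem}[Optimality]\label{thm:lower}
Let $n$ be sufficiently large, $1\le d\le n$, $0<\eps\le1/250$ and $a\ge3$. The following numbers of reads are necessary, even if $A$ is promised to be positive with $\kappa\le2$:
\begin{enumerate}
\item[(i)] $\Omega(n\min\{a/\eps^2,\ n/\log n\})$ for the inputs with $\alpha\le a$;
\item[(ii)] $\Omega(n\min\{d/\eps^2,\ n\})$ for the inputs with $\norm P_F^2\le2$;
\item[(iii)] $\Omega(n^2)$ for the inputs with $\sr(P)\le9$.
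\end{enumerate}
Consequently, the number of reads needed to solve the inputs with $\Phi\le a$ is $\min\{n^2,\ n(a+d)/\eps^2\}$, up to factors polylogarithmic in $n$.
\end{theorem}

Part (i) shows that the term $n\Phi/\eps^2$ is needed even under the hypotheses of \cite{hyper}. Part (iii) shows that the stable rank bound on the number of sampled keys in \cite{kde} does not extend to the number of reads. The theorem uses no complexity assumption, but it treats $A$ as a black box. The hard matrices in (i) and (iii) need not equal $\exp(QK^\top)$ in small dimension, and algorithms that inspect $Q$ and $K$ are outside the model.

\section{Conclusion}
Up to logarithmic factors, $\min\{n^2,n(\Phi+d)/\eps^2\}$ entries are necessary and sufficient for a spectral approximation of attention. The algorithm needs no bound on the logits or on the row sums, and it handles sinks and causal masks without modification. Our results are theoretical: we have not optimized the logarithmic factors or run experiments. It remains open how far the geometry of $Q$ and $K$ can be used to find, cheaply, a mask for which $\Phi$ is small.

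\appendix
\section{Omitted proofs}\label{app}
We prove the statements in the order in which they appear.

\begin{proofof}{Lemma~\ref{lem:refine}}
One repetition makes at most $2nB+\Lambda\sum_im_i\le2nB+3\Lambda nB$ reads, which gives the cost. Fix a repetition, and write $\lambda_i=a_i+\min_uZ_{iu}$.

\emph{The estimates stay below $D$.} Condition on $C$ and let $b_i=D_i-a_i=\sum_{j\notin C}\bar A_{ij}$. If $b_i=0$, then $\lambda_i=D_i$. Otherwise the variables $n\bar A_{i\ell_t}\one_{\{\ell_t\notin C\}}/b_i$ are independent and nonnegative with mean $1$, so Fact~\ref{f:feige} gives $\Pr[Z_{iu}<b_i]\ge1/13$. Hence $\Pr[\lambda_i>D_i]\le(12/13)^\Lambda$. A union bound covers all rows and repetitions.

\emph{The estimates are close to $D$ on average.} Let $\mathcal H=\{j:w_j>1\}$, and define
\[
h_i=\sum_{j\in\mathcal H\setminus C}R_{ij},\qquad
g_i=\sum_{j\notin\mathcal H\cup C}R_{ij},\qquad
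\rho_i=\sum_{j\notin\mathcal H}R_{ij}^2 .
\]
Then $h_i+g_i=b_i/D_i\le1$ and $|\mathcal H|+\sum_i\rho_i=\Phi$. The keys $j_1,\dots,j_B$ are independent with distribution $c_j=\sum_i\mu_iP_{ij}$. Since $R\le P$ and $x(1-x)^B\le1/B$ on $[0,1]$,
\begin{equation}\label{eq:missing}
\E\sum_i\mu_ih_i\le\sum_{j\in\mathcal H}c_j(1-c_j)^B\le\frac{|\mathcal H|}B .
\end{equation}
Using the samples that define $Z_{iu}$, put $Y_{iu}=\frac n{m_i}\sum_{t:\ell_t\notin\mathcal H\cup C}R_{i\ell_t}$. Given $C$, this variable has mean $g_i$ and variance at most $n\rho_i/m_i$. Also $Z_{iu}/D_i\ge\frac{m_i}{m_i+1}Y_{iu}$. Therefore
\[
1-\frac{\lambda_i}{D_i}\le h_i+g_i-\frac{m_i}{m_i+1}\min_uY_{iu}
\le h_i+\frac1{m_i+1}+\max_u|Y_{iu}-g_i| .
\]
As $h_i\le1$ and $m_i\ge B$, the positive part satisfies
\[
(1-\lambda_i/D_i)_+^2\le3\Big(h_i+\frac1B+\sum_{u=1}^\Lambda(Y_{iu}-g_i)^2\Big).
\]
Average over $\mu$, and use \eqref{eq:missing} and $n\mu_i/m_i\le1/B$, to get
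\[
\E\sum_i\mu_i(1-\lambda_i/D_i)_+^2\le\frac3B\Big(|\mathcal H|+1+\Lambda\sum_i\rho_i\Big)\le\frac{3\Lambda(\Phi+1)}B .
\]
By Markov's inequality, the sum is at most $6\Lambda(\Phi+1)/B$ with probability at least $1/2$. So some repetition achieves this bound, except with probability $2^{-\Lambda}$. The final $L$ satisfies $\lambda_i\le L_i\le D_i$ for that repetition, and the lemma follows.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:deflate}}
The identity $W^\top\Gamma W=I$ is preserved because $U$ has orthonormal columns. Hence $\mu$ is a distribution in every round. Fix a round, take $\delta$ as it stands after \textsc{Improve}, and put
\[
G=\sum_i\delta_iW^\top H_iW,\qquad
\widetilde G=\frac1q\sum_{t=1}^q\delta_{i_t}W^\top H_{i_t}W/\mu_{i_t}.
\]
An index with $\mu_i=0$ has $W^\top H_iW=0$, so $\E\widetilde G=G$. Each of the $q$ independent terms of $\widetilde G$ has trace at most $p/q\le\theta/\Lambda$. The probes give $\widetilde G\preceq\widehat G\preceq4\widetilde G$, so by \eqref{eq:psd}, w.h.p.,
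\begin{equation}\label{eq:sandwich}
G\preceq2\widehat G+\theta I\qquad\text{and}\qquad\widehat G\preceq6G+2\theta I .
\end{equation}

\emph{Termination.} We have $\tr G=p\sum_i\mu_i\delta_i\le p\Psi/B$. If $B\ge\Psi/\theta$, then $\tr\widehat G\le8\theta p$, so at most $p/2$ eigenvalues of $\widehat G$ exceed $16\theta$ and $B$ is not doubled. Thus $B\le2\Psi/\theta$ throughout, and there are $O(\log n)$ doublings. Every other round replaces $p$ by at most $\lfloor p/2\rfloor$, so there are $T\le1+\log_2k$ such rounds.

\emph{Correctness.} Let $\Delta=\sum_i\delta_iH_i$ for the final $\delta$. In the $t$-th round that reduces $p$, complete $U$ to an orthogonal matrix $[U\ U_\perp]$, and let $W_t=WU_\perp$, with $W$ taken before the update. Since $\delta$ never increases, \eqref{eq:sandwich} gives
\[
W_t^\top\Delta W_t\preceq U_\perp^\top GU_\perp\preceq33\theta I .
\]
The matrix $[W_1\ \cdots\ W_T]$ equals the initial $W$ times an orthogonal matrix. So each $x$ in the range of $\Gamma$ can be written as $\sum_tW_ty_t$ with $\sum_t\norm{y_t}_2^2=x^\top\Gamma x$. The triangle and Cauchy--Schwarz inequalities yield
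\[
\big\|\Delta^{1/2}x\big\|_2\le\sqrt{33\theta}\sum_t\norm{y_t}_2\le\sqrt{33\theta T\,x^\top\Gamma x}\le\sqrt{\eta\,x^\top\Gamma x}.
\]
Every $H_i$ vanishes on the kernel of $\Gamma$, so $\Delta\preceq\eta\Gamma$.

\emph{Time.} Drawing the indices and merging repeated ones takes $\tO(n+q)$ time per round. For $H_i=h_ih_i^\top$, computing all $W^\top h_i$, the matrix $\widehat G$, and its eigendecomposition takes $O(nk^2)$ time, as does the initialization. For diagonal $H_i$, the matrices $\Gamma$ and $\widehat G$ are diagonal if we take the columns of $W$ and $U$ to be multiples of standard basis vectors. The same work then takes $O(nk)$ time.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:norm}}
Start from $L=L_0$ and use the correctable vector $\delta_i=(1-L_i/D_i)^2$. Here \textsc{Improve} is Algorithm~\ref{alg:refine}, and \textsc{Probe} reads the requested rows without changing $L$. Run $\lceil4\log_2n\rceil$ phases, and let $L^{(t)}$ be the value of $L$ after phase $t$, with $L^{(0)}=L_0$. Phase $t$ calls \textsc{Deflate} with $\eta=\eps^2/4$. In case (a) it uses $H_i=N_{i,:}^\top N_{i,:}/(L_i^{(t-1)})^2$, and in case (b) it uses the diagonal part of this matrix.

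In both cases $x^\top H_ix=(Nx)_i^2/(L_i^{(t-1)})^2$ for $x\in\mathcal X$. Let $E_t=\norm{((L^{(t)})^{-1}-D^{-1})Nx}_2$. Since $L^{(t)}_i\ge L_i^{(t-1)}$, Lemma~\ref{lem:deflate} shows that at the end of phase $t$, for all $x\in\mathcal X$ simultaneously,
\[
E_t^2=\sum_i\delta_i\frac{(Nx)_i^2}{(L_i^{(t)})^2}\le\sum_i\delta_i\,x^\top H_ix\le\frac{\eps^2}4\norm{(L^{(t-1)})^{-1}Nx}_2^2 .
\]
Hence $E_t\le\frac\eps2\left(\norm{D^{-1}Nx}_2+E_{t-1}\right)$. Because $\eps\le1$, induction gives $E_t\le\eps\norm{D^{-1}Nx}_2+2^{-t}E_0$. Finally $E_0\le\norm{L_0^{-1}Nx}_2$, which proves the error bound.

There are $O(\log^2n)$ rounds in total. Each calls Algorithm~\ref{alg:refine} with $B=\tO((\Phi+1)/\eps^2)$ and reads $\tO(k/\eps^2)$ further rows. The remaining time is $\tO(ndk+k/\eps^2)$ in both cases.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:col}}
Assume $J\ne\emptyset$. Read the diagonal and the columns in $J$. Set $N=\bar A_{:,J}$ and $(L_0)_i=\max_{j\in J\cup\{i\}}A_{ij}$. Then $0<(L_0)_i\le D_i$, and all entries of $L_0^{-1}N$ lie in $[0,1]$. Apply Lemma~\ref{lem:norm}(b) with accuracy $1/3$, and put $\hat w_j=\norm{L^{-1}\bar Ae_j}_2$. We have $\hat w_j\ge w_j$ because $L\preceq D$, and the lemma gives $\hat w_j\le\frac43w_j+n^{-7/2}$. Thus $w_j^2\le\hat w_j^2\le4w_j^2+3/n$, and $\hat\phi_j=\min\{1,\hat w_j^2+1/n\}$ lies in $[\phi_j,4\phi_j]$.
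\end{proofof}

\begin{proofof}{Lemma~\ref{lem:sample}}
\emph{Cost.} \textsc{Deflate} calls Lemma~\ref{lem:col} $O(\log n)$ times, on sets of size $\tO(d/\eta)$. It ends with $\sum_j\tau_j=\tO((\Phi+1)/\eta)$, because each round adds $B$ to this sum. As $\sum_j\norm{v_j}_2^2\le d$, we get $\sum_j\pi_j=\tO((\Phi+d)/\eta)$. By the scalar case of \eqref{eq:psd}, w.h.p. $|J|\le\frac12(3\sum_j\pi_j+\Lambda)$. This bounds the number of rows of $S$ and the cost of the last call to Lemma~\ref{lem:col}.

\emph{Error.} Condition on the final scores. By Lemma~\ref{lem:deflate},
\begin{equation}\label{eq:scores}
\sum_j\delta_jv_jv_j^\top\preceq\eta V^\top V\preceq\eta I .
\end{equation}
Define $\mathcal G=\{j:\phi_j\le\tau_j\}$ and $\mathcal I=\{j:\tau_j<\phi_j\le4\tau_j\}$. These sets do not depend on $J$. We have $\delta_j=\phi_j/\tau_j$ on $\mathcal G$ and $\delta_j=1$ elsewhere. Since $\phi_j\le\hat\phi_j\le4\phi_j$, every key in $J\cap\mathcal G$ is kept, and the other kept keys form a set $\mathcal K\subseteq J\cap\mathcal I$. With $\xi_j=\one_{\{j\in J\}}$,
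\[
RS^\top SV-RV=
\underbrace{\sum_{j\in\mathcal G}\Big(\frac{\xi_j}{\pi_j}-1\Big)r_jv_j^\top}_{F_1}
-\underbrace{\sum_{j\notin\mathcal G}r_jv_j^\top}_{F_2}
+\underbrace{\sum_{j\in\mathcal K}\frac{r_jv_j^\top}{\pi_j}}_{F_3}.
\]
By \eqref{eq:cap} we have $w_j^2\le\sigma^2\phi_j$. So whenever $\pi_j<1$,
\begin{equation}\label{eq:ratios}
\frac{w_j^2}{\pi_j}\le\frac{\sigma^2\phi_j}{\Lambda\tau_j}\qquad\text{and}\qquad\frac{\norm{v_j}_2^2}{\pi_j}\le\frac\eta\Lambda .
\end{equation}

In $F_1$ the terms with $\pi_j=1$ vanish. The others are independent with mean zero, and each has norm at most $w_j\norm{v_j}_2/\pi_j\le\sigma\sqrt\eta/\Lambda$. Since $\E(\xi_j/\pi_j-1)^2\le1/\pi_j$, the two variance matrices are dominated by
\[
\sum_{j\in\mathcal G,\,\pi_j<1}\frac{w_j^2}{\pi_j}v_jv_j^\top\preceq\frac{\sigma^2}\Lambda\sum_j\delta_jv_jv_j^\top
\qquad\text{and}\qquad
\sum_{j\in\mathcal G,\,\pi_j<1}\frac{\norm{v_j}_2^2}{\pi_j}r_jr_j^\top\preceq\frac\eta\Lambda RR^\top .
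\]
Both have norm at most $\sigma^2\eta/\Lambda$. Fact~\ref{f:bern} gives $\op{F_1}\le\sigma\sqrt\eta$, except with probability $2ne^{-3\Lambda/8}$.

For $F_2$, \eqref{eq:scores} gives $\sum_{j\notin\mathcal G}v_jv_j^\top\preceq\eta I$. Hence $\op{F_2}\le\op R\sqrt\eta\le\sigma\sqrt\eta$.

The set $\mathcal K$ may depend on $J$ in an arbitrary way, so we bound $F_3$ using only $\mathcal K\subseteq J\cap\mathcal I$:
\[
\op{F_3}^2\le\Big\|\sum_{j\in\mathcal I}\frac{\xi_j}{\pi_j}r_jr_j^\top\Big\|_{\mathrm{op}}\cdot\Big\|\sum_{j\in\mathcal I}\frac{\xi_j}{\pi_j}v_jv_j^\top\Big\|_{\mathrm{op}} .
\]
The expectations of the two sums have norms at most $\sigma^2$ and $\eta$. Terms with $\pi_j=1$ equal their expectations. By \eqref{eq:ratios}, the remaining terms have norms at most $4\sigma^2/\Lambda$ and $\eta/\Lambda$, respectively. Apply \eqref{eq:psd} to them with $\theta=4\sigma^2$ and $\theta=\eta$. W.h.p. the two factors are at most $\frac72\sigma^2$ and $2\eta$, so $\op{F_3}\le3\sigma\sqrt\eta$.

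The three bounds add up to $5\sigma\sqrt\eta=\eps\sigma$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}}
The case $V=0$ is trivial. If $\eps<n^{-1/2}$, exact computation is within the stated bounds. Otherwise assume by scaling that $\op V=1$. Since $D^{-1}N-\Att=RS^\top SV-RV$, Lemma~\ref{lem:sample} gives
\[
\op{D^{-1}N-\Att}\le\eps\sigma/3,\qquad\text{and hence}\qquad\op{D^{-1}N}\le4\sigma/3 .
\]
The matrix $L_0$ is positive and satisfies $L_0\preceq D$. Every $\pi_j$ is at least $1/n$, so all entries of $L_0^{-1}(M\odot A+\bar AS^\top S)$ lie in $[0,n]$. Thus $\op{L_0^{-1}N}\le n^2$. Lemma~\ref{lem:norm}(a) now gives
\[
\op{(\tD^{-1}-D^{-1})N}\le\frac\eps8\cdot\frac{4\sigma}3+n^{-2}\le\frac{\eps\sigma}6+\frac{\eps\sigma}2,
\]
where we used $n\ge2$, $\eps\ge n^{-1/2}$ and $\sigma\ge1$. Adding the two errors proves \eqref{eq:goal}.

Forming $N$ and $L_0$ takes $O(d\cdot\nnz(M)+dn(m+1))$ time and at most $n(m+1)$ reads outside the mask. Computing $\op V$ takes $O(nd^2)$ time. Lemmas~\ref{lem:norm} and~\ref{lem:sample} bound $m$ and all other costs.
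\end{proofof}

\begin{proofof}{Corollary~\ref{cor:sinks}}
Let $n_i$ be the number of logits in row $i$, so $n_i=n$ for full attention and $n_i=i$ for causal attention. At least $n_i/2$ of them are at least the median, so every entry covered by the hypothesis has $P_{ij}\le2e^\rho/n_i$. As row $i$ of $P$ sums to one, the squares of its covered entries sum to at most $2e^\rho/n_i$. Each exceptional column contributes at most $1$ to $\Phi$ because of the cap. Each exceptional row contributes at most its squared norm, which is at most $1$. Hence $\Phi\le2s+2e^\rho\sum_i1/n_i$, and Theorem~\ref{thm:main} applies.
\end{proofof}

The lower bounds use an elementary statement about many independent search problems.

\begin{lemma}\label{lem:guess}
Let $x_1,\dots,x_n$ be independent, each equal to $0$ with probability $1/2$ and otherwise uniform in $[g]$. Suppose an algorithm asks at most $ng/24$ questions of the form ``is $x_i=y$?'' with $y\in[g]$, and then guesses for each $i$ whether $x_i=0$. The probability that at most $n/10$ guesses are wrong is at most $1/10+e^{-\Omega(n)}$.
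\end{lemma}

\begin{proofof}{Lemma~\ref{lem:guess}}
We may assume that the algorithm is deterministic and never asks a question whose answer it knows. Given any transcript, the $x_i$ remain independent. If index $i$ has received $t$ negative answers and no positive one, then each untested value in $[g]$ has conditional probability $1/(2g-t)\le1/g$. So the expected number of positive answers is at most $n/24$, and with probability at least $9/10$ there are at most $10n/24$ of them.

At most $2n/24$ indices receive more than $g/2$ questions. On the event above, at least $n/2$ indices therefore have no positive answer and $t\le g/2$. Each of these is nonzero with conditional probability $(g-t)/(2g-t)\in[1/3,1/2]$. Their guesses are thus wrong independently, each with probability at least $1/3$. By Hoeffding's inequality more than $n/10$ are wrong, except with probability $e^{-\Omega(n)}$.
\end{proofof}

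\begin{proofof}{Theorem~\ref{thm:lower}}
Stop the algorithm if it attempts more than $q$ reads; it is still correct with probability at least $2/3$. We use the standard bound $\op P^2\le\norm P_{1\to1}\norm P_{\infty\to\infty}$, which here says that $\sigma^2$ is at most the largest column sum of $P$. In (i) and (iii), only the first column of $V$ is nonzero.

\emph{Part (i).} Put
\[
\gamma=40\eps,\qquad
g=\left\lfloor\min\left\{\frac{a-2}{32\gamma^2},\frac n{12\ln n}\right\}\right\rfloor\ge1,\qquad
t=\left\lfloor\frac n{2g}\right\rfloor\ge\frac n{4g}.
\]
Fix disjoint sets $T_1,\dots,T_g\subseteq[n]$ of size $t$, and let $T_0=\emptyset$. Draw $x$ as in Lemma~\ref{lem:guess} and set
\[
A_{ij}=\frac1n+\frac\gamma t\one_{\{j\in T_{x_i}\}} .
\]
The first column of $V$ is the indicator of $\bigcup_yT_y$, so $\op V^2=gt\le n/2$. Each read can be simulated by at most one question. The row sums are $1$ or $1+\gamma$, so $\kappa\le2$ and $P\le A$ entrywise.

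Each $y\in[g]$ is chosen by $n/(2g)\ge6\ln n$ rows in expectation. By the Chernoff bound, with probability at least $1-1/n$, each is chosen by at most $n/g\le4t$ rows. On this event $\sigma^2\le1+4\gamma\le2$, and
\[
\alpha\le n\left(\frac2n+2\cdot4t\cdot\frac{\gamma^2}{t^2}\right)\le2+32\gamma^2g\le a .
\]
So the input belongs to the class, and the first column of a correct output has squared error at most $\eps^2n$.

Let $\beta=gt/n\le1/2$. The $i$-th entry of that column of $\Att$ is $\beta$ if $x_i=0$, and $(\beta+\gamma)/(1+\gamma)$ otherwise. These values differ by at least $\gamma/4=10\eps$. Rounding a correct output to the nearer value therefore gives at most $n/25$ wrong guesses. This happens with probability at least $\frac23(1-1/n)$, so Lemma~\ref{lem:guess} forces $q>ng/24$.

\emph{Part (ii).} Let $b=\lfloor\min\{1/(144\eps^2),n/2\}\rfloor\ge1$ and $d'=\min\{d,\lfloor n/b\rfloor\}$. Take $d'$ disjoint sets of $b$ keys. Let the nonzero columns of $V$ be their indicators divided by $\sqrt b$, so that $\op V=1$. Let $A^0$ have all entries $1/n$. For each row $i$ and each of these $d'b$ keys $j$, let $A^{ij}=A^0+e_ie_j^\top$. All these inputs have $\kappa\le2$ and $\norm P_F^2\le2$. Moreover $\sigma=1$ for $A^0$, and $\sigma\le\sqrt2$ for $A^{ij}$.

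Passing from $A^0$ to $A^{ij}$ changes one entry of $\Att$ by
\[
\frac{1-b/n}{2\sqrt b}\ge\frac1{4\sqrt b}\ge3\eps>(1+\sqrt2)\eps,
\]
so no output is correct for both inputs. On $A^0$, one of the $nd'b$ positions $(i,j)$ is read with probability at most $q/(nd'b)$. With the same random choices, the runs on $A^0$ and $A^{ij}$ agree unless that position is read. Hence $\frac23+\frac23\le1+q/(nd'b)$. Since $d'b\ge\min\{db,n/2\}$, the claim follows.

\emph{Part (iii).} Draw $x$ as in Lemma~\ref{lem:guess} with $g=n-1$. Set $A_{ij}=1/n+\one_{\{j=n\}}+\one_{\{j=x_i\}}$, and let the first column of $V$ be $e_n$. The row sums are $2$ or $3$, so $\kappa\le2$. We have $P_{in}=(1+1/n)/2$ if $x_i=0$, and $P_{in}=(1+1/n)/3$ otherwise. Thus $n/9\le\sigma^2\le\norm P_F^2\le n$, which gives $\sr(P)\le9$. The two values of $P_{in}$ differ by at least $1/6\ge10\eps$, and the permitted squared error is at most $\eps^2n$. The rounding argument of part (i) gives $q>n(n-1)/24$.

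Finally, by \eqref{eq:chain}, the classes in (i) and (ii) both satisfy $\Phi\le a$. This gives the lower bound in the last assertion. The upper bound follows from Theorem~\ref{thm:main}, or from reading all of $A$.
\end{proofof}

\end{document}
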